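# A Pigeonhole Proof of the Memorization Lower Bound for GANs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Generative Adversarial Network (GAN) is trained on only finitely many latent vectors, so a generator that copies its training data on those vectors need not copy it elsewhere. Nagarajan, Raffel and Goodfellow quantified this with a lower bound on the error of uniform convergence, of order $m_{\text{data}}/m_{\text{latent}}$ minus a confidence term. Their proof goes through Rademacher complexity and concentration inequalities. We give a short proof that uses only Fubini's theorem, the pigeonhole principle and a comparison of volumes. It also yields more: the bound holds with probability one, with an explicit constant and no confidence term.

## 1 Introduction

A basic question about GANs [3] is when they reproduce their training images rather than create new ones. Nagarajan, Raffel and Goodfellow [4] proposed to treat such memorization as something the generator has to *learn*. Suppose it has been fitted to copy $m_{\text{data}}$ datapoints on $m_{\text{latent}}$ random latent vectors. Uniform convergence would guarantee that it copies them on fresh latent vectors as well. The main theorem of [4] (Theorem 2.1 there) limits this guarantee: under a regularity condition, with probability at least $1-\delta$, the error of uniform convergence is at least

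$$\Omega\left(\frac{m_{\text{data}}}{m_{\text{latent}}}\right)-\mathcal{O}\left(\sqrt{\frac{\log(1/\delta)}{m_{\text{latent}}}}\right). \tag{1}$$

In this note we prove that theorem by counting. If the error were small with positive probability, we could find two samples with small error on which one generator copies the data at noticeably different rates. Both rates would have to be close to the same population rate, which is impossible. This argument has two advantages:

1. It is elementary. It involves no random signs, no symmetrization inequality and no tail bound.
2. It gives the lower bound $m_{\text{data}}/(12\,m_{\text{latent}})$ almost surely. The bound (1) is informative only when $m_{\text{latent}}\log(1/\delta)=\mathcal{O}(m_{\text{data}}^2)$, whereas this one is informative at every sample size.

**Related Work.** The only earlier proof of (1) that we know is the original [4], which has three parts. First, Hoeffding's inequality and a union bound show that a random dataset is well separated. Second, datapoints are kept or displaced according to majority votes of random signs, which bounds a Rademacher complexity from below when $m_{\text{latent}}/m_{\text{data}}$ is odd. Third, a quoted result converts this into a high-probability lower bound on the error. The usual proof of that result combines desymmetrization with the bounded differences inequality.

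We keep one idea from [4]: displacing a datapoint switches off memorization on the latent vectors assigned to it. A volume comparison, valid for every dataset, replaces the separation estimate. One pigeonhole step replaces the majority votes, the parity assumption and the quoted result.

Cancelling an unknown population mean by comparing two samples goes back to Vapnik and Chervonenkis [6]. Freezing part of a sum of independent terms is a standard device in anti-concentration. Our aim resembles that of Aistleitner and Hinrichs [1] and Steinerberger [5], who gave elementary proofs of a lower bound of the same shape for star discrepancy. Their arguments rest on the geometry of boxes. Generalization in GANs has also been studied through the discriminator [2, 7], which plays no role here. We use no theorem from any of these works.

### 1.1 Preliminaries

We work in the model of [4]. A generator is a map $G:\mathbb{Z}\to\mathbb{X}$ from the latent space $\mathbb{Z}=\mathbb{R}^K$, with distribution $\mathcal{Z}$, to the data space $\mathbb{X}$, with distribution $\mathcal{X}$. An embedding $h:\mathbb{X}\to\mathbb{R}^{K'}$ carries $\mathcal{X}$ to the uniform distribution on $[-1,1]^{K'}$. We abbreviate $n=m_{\text{data}}$ and $m=m_{\text{latent}}$. A dataset is a list $S_{\text{data}}=(x_1,\dots,x_n)$ of points whose embeddings lie in this cube. For a tolerance $\alpha>0$, the indicator that $x$ copies a datapoint is

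$$M_\alpha(x,S_{\text{data}})=\mathbf{1}\left[\min_i\|h(x)-h(x_i)\|\le\alpha\right].$$

The standing assumptions of [4] are that $K'=\Omega(\log n)$ and that $\alpha$ is much smaller than $\sqrt{K'}$. We make the constants explicit by requiring

$$9\,\alpha\,n^{1/K'}\le c\sqrt{K'}, \tag{2}$$

where $c\in(0,1]$ is the constant in the regularity condition. Since $K'=\Omega(\log n)$ means $n^{1/K'}=\mathcal{O}(1)$, this asks only that $\alpha/\sqrt{K'}$ be below a constant.

## 2 Uniform convergence almost surely incurs error $\Omega(m_{\text{data}}/m_{\text{latent}})$

We now recall the learning task of [4] and state the theorem.

**The generator learning task $\mathscr{L}_{\text{mem}}$.** A class of generators $\mathcal{G}_{\text{mem}}$ is fixed in advance. The learner receives a dataset and a list $S_{\text{latent}}=(z_1,\dots,z_m)$ of independent draws from $\mathcal{Z}$. It returns $G^\star\in\mathcal{G}_{\text{mem}}$ whose outputs on this list match the empirical distribution of the data, up to the tolerance $\alpha$. That is, the positions $1,\dots,m$ split into *blocks* $B_1,\dots,B_n$, each of size $b=m/n$, such that

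$$\|h(G^\star(z_j))-h(x_i)\|\le\alpha\qquad\text{for all } j\in B_i. \tag{3}$$

Regularity Condition I of [4], restated in Appendix A.1, says that this assignment survives small displacements of the data.

For a fixed dataset, the error of uniform convergence is

$$\Delta(S_{\text{latent}})=\sup_{G\in\mathcal{G}_{\text{mem}}}\left|\Pr_{z\sim\mathcal{Z}}[M_\alpha(G(z),S_{\text{data}})=1]-\frac1m\sum_{j=1}^m M_\alpha(G(z_j),S_{\text{data}})\right|.$$

We take $\Delta$ to be measurable, as the statement of (1) presupposes.

**Theorem 2.1.** *In the setting above, let $S_{\text{data}}$ be any dataset and assume Regularity Condition I. Then, with probability one over $S_{\text{latent}}$,*

$$\Delta(S_{\text{latent}})\ \ge\ \frac{\lfloor m_{\text{data}}/2\rfloor}{4\,m_{\text{latent}}}.$$

For $n\ge2$ the right side is at least $n/(12m)$, so (1) follows for every $\delta$. For $n=1$ the bound (1) has no content, since $1/(12m)-\sqrt{\log(1/\delta)/m}$ is negative for all $\delta\le0.99$.

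The proof is in Appendix A.2. The reason behind it is that blocks are small. Regularity lets us turn memorization on or off separately on each block, so we can turn it on at any $k\approx n/2$ chosen latent vectors while turning it on at no more than about half of the sample. Some other group of $k$ vectors is then at most half memorized. Exchanging one group for the other changes the empirical memorization rate by at least $k/(2m)$, while the population rate stays the same.

Among bounds that hold with probability one, Theorem 2.1 is optimal up to its constant (Appendix A.3).

## 3 Conclusion

The lower bound of [4] follows from one feature of the task: memorization can be controlled separately on each of $m_{\text{data}}$ equal blocks of the sample. Counting within these blocks shortens the proof and removes the failure probability. Like the original, the result limits what uniform convergence can guarantee. It does not assert that the particular generator $G^\star$ fails to memorize.

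## A Appendix

We begin by checking that each datapoint can be moved a short distance to a place clear of the whole dataset. This is our only use of (2).

**Lemma A.1.** *For each $i$ there is $y_i\in\mathbb{X}$, with $h(y_i)\in[-1,1]^{K'}$, such that*

$$\|h(y_i)-h(x_i)\|\le c\sqrt{K'}\qquad\text{and}\qquad\|h(y_i)-h(x_t)\|>2\alpha\ \text{ for all } t.$$

*Proof.* Inside $[-1,1]^{K'}$, take an axis-parallel cube of side $c$ with a vertex at $h(x_i)$. It has diameter $c\sqrt{K'}$ and volume $c^{K'}$. A ball of radius $r$ has volume at most

$$\int_{\mathbb{R}^{K'}} e^{\frac{K'}{2}(1-\|u\|^2/r^2)}\,du=\left(r\sqrt{2\pi e/K'}\right)^{K'}.$$

Since $2\sqrt{2\pi e}<9$, the $n$ closed balls of radius $2\alpha$ about the points $h(x_t)$ have total volume less than $n(9\alpha/\sqrt{K'})^{K'}$, which is at most $c^{K'}$ by (2). So the part of the small cube that they leave uncovered has positive volume. As $h$ carries $\mathcal{X}$ to the uniform distribution, this part contains some $h(y_i)$. □

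(The proof in [4] treats well-separated data and asks that $2\alpha<c\sqrt{K'}$. In that case (2) can be dropped. If the embedded datapoints are more than $2c\sqrt{K'}$ apart, any point of the small cube close enough to the vertex opposite $h(x_i)$ will do.)

### A.1 Regularity Condition

The following is the hypothesis of [4], for the dataset $S_{\text{data}}$ under consideration.

**Regularity Condition I.** Let $S'_{\text{data}}=(x'_1,\dots,x'_n)$ be a dataset with $\|h(x'_i)-h(x_i)\|\le c\sqrt{K'}$ for all $i$. Let the learner return $G^\star$ on $S_{\text{data}}$ and $G'$ on $S'_{\text{data}}$, using the same list of $m$ latent vectors. Then for every $z$ in that list and every $i$,

$$\|h(G^\star(z))-h(x_i)\|\le\alpha\quad\Longrightarrow\quad\|h(G'(z))-h(x'_i)\|\le\alpha.$$

It is enough that this condition and (3) hold for almost every list of latent vectors. We apply them to a single list, chosen freely from a set of positive probability.

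### A.2 Proof of Theorem 2.1

Put $k=\lfloor n/2\rfloor$, and assume $k\ge1$, since otherwise there is nothing to prove. For a list $L$ of latent vectors, let $N_G(L)$ count the entries $z$ with $M_\alpha(G(z),S_{\text{data}})=1$. Call a list $S$ of length $m$ *accurate* if $\Delta(S)<k/(4m)$. By the triangle inequality, any two accurate lists satisfy

$$|N_G(S)-N_G(S')|<k/2\qquad\text{for all } G\in\mathcal{G}_{\text{mem}}. \tag{4}$$

Suppose, for a contradiction, that accurate lists have positive probability.

**Freeze all but $k$ vectors.** By Fubini's theorem, there is a fixed list $R$ of length $m-k$ such that the concatenation $(L,R)$ is accurate with probability $q>0$ over $L\sim\mathcal{Z}^k$. Since $2bk\le m$, a sample $T\sim\mathcal{Z}^m$ begins with $2b$ independent lists $L_1,\dots,L_{2b}$ of length $k$. With probability $q^{2b}>0$, all the lists $(L_s,R)$ are accurate. Fix such a $T$.

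**Choose one generator.** Run the learner on $S_{\text{data}}$ and $T$, obtaining blocks $B_1,\dots,B_n$. If $B_i$ contains a position of $L_1$, *keep* it and set $x'_i=x_i$. Otherwise set $x'_i=y_i$, the point from Lemma A.1. Let $G\in\mathcal{G}_{\text{mem}}$ be learned from $(x'_1,\dots,x'_n)$ and $T$.

By (3) and regularity, $h\circ G$ sends the vectors of block $B_i$ to within $\alpha$ of $h(x'_i)$. On a kept block, its values are therefore within $\alpha$ of $h(x_i)$. On any other block, they are more than $2\alpha-\alpha=\alpha$ from every $h(x_t)$. The kept blocks cover $L_1$, and there are at most $k$ of them, so

$$N_G(L_1)=k\qquad\text{and}\qquad N_G(T)\le kb.$$

**Apply the pigeonhole principle.** One of the $2b$ lists $L_s$ has $N_G(L_s)\le kb/(2b)=k/2$. Hence

$$N_G(L_1,R)-N_G(L_s,R)=N_G(L_1)-N_G(L_s)\ge k/2.$$

Both $(L_1,R)$ and $(L_s,R)$ are accurate, so this contradicts (4). □

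### A.3 The almost sure bound has the right order

This example is not needed for the proof. Let $\mathcal{Z}$ be uniform on $[0,1]$, and let the embedded datapoints be more than $\alpha$ apart. Let $\mathcal{G}_{\text{mem}}$ consist of the generators that are constant on each piece of some partition of $[0,1]$ into at most $n$ intervals. The learner sorts the latent vectors, which are almost surely distinct, and cuts $[0,1]$ into $n$ intervals containing $b$ vectors each. It sends the $i$th interval to the $i$th datapoint. Then (3) holds. Regularity Condition I also holds, because each output is within $\alpha$ of just one datapoint and the intervals do not depend on the data.

With probability $m!/m^m>0$, each cell $[(j-1)/m,\,j/m)$ contains exactly one latent vector. On this event, the empirical mass of any interval is within $2/m$ of its length. Every generator in the class copies the data on a union of at most $n$ disjoint intervals, so $\Delta\le 2n/m$ with positive probability. Thus no almost sure lower bound under these hypotheses can exceed $2m_{\text{data}}/m_{\text{latent}}$.
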